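# The Size of Convex Policy Classes That Match State Feedback in Performative Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the performative control model of Cai, Han and Cao, the deployed policy sets the law of a random perturbation of the state transition matrix. Their theory uses disturbance-action policies, which make the expected cost convex. For static dynamics in dimension $\bar d$, these policies match stable linear state feedback to accuracy $\delta$ with about $\bar d^{\,2}H$ parameters, where $(1-\gamma)^{2H}=\delta$ and $\gamma$ is the stability margin. We show that with random transition matrices the worst-case number of parameters is $\bar d^{\,H+O_\gamma(1)}$ as $\bar d\to\infty$. We assume almost surely stable dynamics, zero initial state, bounded i.i.d. disturbances, and smooth strongly convex costs. The lower bound covers every policy class, including nonlinear and randomized ones, that is fixed before the cost and is convex for all such costs. It holds at arbitrarily small sensitivities. A variant, with accuracy scaled to the size of the shift, holds when the cost is known and only a performative shift is unknown. The upper bound is attained by the performatively stable solutions of an explicit class. On our examples, repeated stochastic gradient descent over any fixed affine features also needs a number of episodes exponential in $H$ when the dimension is large.

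## 1 Introduction

A controller can change the system that it controls. Cai, Han and Cao [5] model this effect by the linear system $x_{t+1}=(A+\Delta_t)x_t+Bu_t+w_t$, in which the law of the zero-mean perturbation $\Delta_t$ depends on the deployed policy. A policy is a *performatively stable control* (PSC) solution if it is optimal, within its class, for the dynamics that it induces. They give a sensitivity condition under which this solution is unique and repeated stochastic gradient descent (RSGD) converges to it.

Their analysis allows nonquadratic costs because it uses *disturbance-action policies* (DAPs), for which the expected cost under fixed dynamics is convex in the parameters. The restriction is justified in [5] by the fact that DAPs approximate linear state feedback, and more general policies are left for future work. However, that approximation result [1] was proved for $\Delta_t=0$.

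This raises a question. *How large must a convex policy class be if its PSC solutions are also to be nearly optimal among linear state feedback policies?*

We determine the answer in the worst case, for almost surely stable systems started at zero with smooth strongly convex costs. A class is called *convex* if it makes the expected cost convex for every such cost. Our contributions are as follows.

- **A lower bound for all convex classes.** We construct systems with $d$ inputs on which a convex class with $d^a$ parameters, fixed before the cost, has optimal excess cost per step tending to an explicit number $g_m$ as $d$ and the horizon grow. Here $2m-2\le a<2m$ (Theorem 1). For small $\gamma$, this is about $1/(\gamma m)$ times the optimal cost. A bound exponential in $m$ persists when $d\ge2m$ is even and $\Delta_t$ is determined by one coin flip.

- **Consequences for performative control.** The PSC solution of [5], with a baseline gain fixed before the cost, can be $\Omega(1/\gamma)$ times as costly as state feedback, whatever its memory (Proposition 1). The lower bound persists, scaled by the size of the shift, for a known ill-conditioned cost and an unknown performative shift (Proposition 2). It also bounds the number of RSGD episodes for affine classes of any dimension (Theorem 3).

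- **A matching upper bound.** Given a baseline gain that stabilizes all induced dynamics, we construct a class whose PSC solutions exist at all sensitivities and nearly match every stable gain (Theorem 2). The two bounds give the size $\bar d^{\,H+O_\gamma(1)}$ as $\bar d\to\infty$. For $\bar d\ge5$ and $H$ large in terms of $\gamma$, they determine the logarithm of the size up to absolute constants (Corollary 1).

These are limits on convex policy classes, and they are not computational hardness results. Our hard costs are quadratic, so a Riccati recursion solves each instance once its cost and law are known.

### 1.1 Related Work

**Performative Prediction.** Performative stability was introduced in [15]. Recent work proves that stable points can be hard to compute beyond the contraction regime [2], and that online learning finds stable mixtures [7]. These works take the decision class as given. The obstruction studied here is present even when retraining converges in one step.

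**Nonstochastic Control.** For static dynamics, DAPs approximate stable state feedback with an error that decays exponentially in the memory [1, 16]. The closest earlier work is by Minasyan, Gradu, Simchowitz and Hazan [13]. For time-varying systems, they separate feedback policies from two particular convex classes, namely disturbance-action and disturbance-response policies. They also prove that planning over state feedback is NP-hard, and they note that this does not exclude improper learning. The qualitative failure of DAPs under time variation is therefore due to them. We bound the size of *every* convex class, with the correct exponent, for i.i.d. transition matrices.

**Random and Switched Dynamics.** Quadratic costs under multiplicative noise can be handled by Riccati equations or policy gradient [9]. Convex syntheses for switched systems let the controller depend on the mode history [12, 14], so their size can grow exponentially with its length. Our one-bit example shows that such growth cannot be avoided by classes that are convex for all admissible costs.

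**Limits of Linear Methods.** We use a known second-moment argument showing that nearly orthogonal functions are far from any small subspace [3, 10, 11]. The passage from dimension to sample size follows the representer argument in [11]. A staircase similar to that of Theorem 1 occurs in kernel regression [8]. The new ingredients here are the hard systems, the reduction from convex classes to subspaces, and the exact accounting of the control cost.

## 2 Motivations

**Why Static Dynamics Need Few Parameters.** Under the feedback $u_t=-Kx_t$ with $\Delta_t=0$, the disturbance $w_{t-i}$ enters $u_t$ with coefficient $-K(A-BK)^{i-1}$. This coefficient is nonlinear in $K$, but it is a single deterministic matrix. A DAP replaces it by a free matrix, so each additional step of memory costs one more matrix.

**What Random Dynamics Change.** With $A_t=A+\Delta_t$, the coefficient becomes
$$-K(A_{t-1}-BK)\cdots(A_{t-i+1}-BK).$$
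It contains products in which $m$ copies of $K$ are separated by independent random matrices. As a function of the noise, such a product can determine the whole tensor $K^{\otimes m}$. Replacing that tensor by free parameters is expensive. We will show that no convex class can avoid this expense.

## 3 Problem Setup

We consider
$$x_{t+1}=A_tx_t+Bu_t+w_t,\qquad A_t=A+\Delta_t,\qquad x_0=0,\qquad 0\le t<T,$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. As in [5], the controller observes $A_t$ and $w_t$ after step $t$. A *policy* chooses $u_t$ as a measurable function of $(A_s,w_s)_{s<t}$ and an independent random seed. This includes all state feedback policies.

A *class with $n$ parameters* is a family $\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^n$ convex. Matrix norms are spectral unless indicated otherwise.

**A1.** The $w_t$ are i.i.d., have zero mean and positive definite covariance, and satisfy $\|w_t\|\le W$.

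**A2.** Deploying $\pi_\theta$ produces $\Delta_t\sim\mathcal D_t(\theta)$. These matrices have zero mean, are bounded uniformly in $\theta$, and are independent of each other and of the disturbances.

**A3.** The Wasserstein distances satisfy $\mathcal W^1(\mathcal D_t(\theta),\mathcal D_t(\theta'))\le\varepsilon_t\|\theta-\theta'\|$.

**A4.** Each cost $c_t(x,u)$ is strongly convex, has a $\varsigma$-Lipschitz gradient, and satisfies $\nabla c_t(0,0)=0$.

Assumption A4 implies the three cost assumptions of [5]. We call $\theta\mapsto\mathcal D(\theta)=(\mathcal D_t(\theta))_t$ the *response*. For a fixed law $\mathcal D$, write
$$C_T(\pi;\mathcal D)=\mathbb E\sum_{t=0}^Tc_t(x_t,u_t).$$
A PSC solution is a point
$$\theta^{PS}\in\arg\min_{\theta\in\Theta}C_T\big(\pi_\theta;\mathcal D(\theta^{PS})\big).$$

**Definition 1 (Convex Class).** A class is *convex under $\mathcal D$* if $\theta\mapsto C_T(\pi_\theta;\mathcal D)$ is finite and convex for every cost sequence satisfying A4, with any constants. It is *affine* if $u_t=\phi_t+\Psi_t\theta$, where $\phi_t$ and $\Psi_t$ are locally bounded functions of $(A_s,w_s)_{s<t}$.

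Affine classes are convex under every law satisfying A2. The DAP class of [5],
$$u_t=-K_0x_t+\sum_{i=1}^{H}M^{(i)}w_{t-i},\tag{1}$$
is affine for every fixed baseline gain $K_0$.

**Definition 2 (Stable Gain).** Let $\kappa\ge1$ and $0<\gamma<1$, and put $\lambda=1-\gamma$. A gain $K$ is *$(\kappa,\gamma)$-stable under $\mathcal D$* if $\|K\|\le\kappa$ and, almost surely,
$$\|(A_{t-1}-BK)\cdots(A_s-BK)\|\le\kappa^2\lambda^{t-s}\quad\text{for all }0\le s<t\le T.$$

**Definition 3 (Feedback Gap).** Identifying a gain $K$ with the policy $u_t=-Kx_t$, let
$$\operatorname{gap}(\pi;\mathcal D)=\frac1T\Big(C_T(\pi;\mathcal D)-\inf_KC_T(K;\mathcal D)\Big),$$
where $K$ ranges over the gains that are $(\kappa,\gamma)$-stable under $\mathcal D$. We abbreviate $\operatorname{gap}(\theta)=\operatorname{gap}(\pi_\theta;\mathcal D(\theta))$.

**Comparison to Existing Works.** The guarantees of [5] concern the distance to the PSC solution of the class (1). The feedback gap measures how much that solution would gain by retraining over state feedback, with the induced dynamics held fixed.

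**RSGD Scheme.** For an affine class, we also allow $\theta$ to lie in a Hilbert space, with each $\Psi_t$ a bounded operator. Let $\Theta$ be the whole space or a closed ball centered at zero. RSGD deploys $\theta_k$ for one episode and updates
$$\theta_{k+1}=\operatorname{Proj}_\Theta\big(\theta_k-\eta_k\nabla J_k(\theta_k)\big),\tag{2}$$
where $J_k(\theta)$ is the total cost with the noise of that episode held fixed.

## 4 Main Results

**The Hard Systems.** Fix $d\ge2$ and $\gamma\in(0,1)$. The state is $x=(y,z,r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, the input is $u\in\mathbb R^d$, and
$$y_{t+1}=u_t+w_t^y,\qquad z_{t+1}=\lambda G_ty_t+w_t^z,\qquad r_{t+1}=\alpha(G_t)r_t+\sigma_t\beta(w_t^y,w_t^z).\tag{3}$$
The vectors $w_t^y,w_t^z$ are uniform on $\{\pm d^{-1/2}\}^d$, the $\sigma_t$ are uniform signs, and the $G_t$ are i.i.d. orthogonal matrices. All these variables are independent. The functions $\alpha,\beta$ are specified in Appendix A. They make the uncontrolled scalar $r_t$ a record of the past noise.

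We set $A=\mathbb EA_t$ and denote the law of the perturbations by $\mathcal D^0$. For an orthogonal matrix $O$, put $p=(1-\lambda^2)/2$ and define
$$c_t^O=\|u-\lambda Oz\|^2+p\big(\|y\|^2+\|z\|^2\big)+\tfrac{\gamma^2}{2}r^2-\mathbf 1_{t<T}\,p\big(\|u\|^2+\lambda^2\|y\|^2\big).\tag{4}$$
We use two versions of this construction.

- In the *permutation system*, $G_t$ is a uniform signed permutation matrix and $O$ is Haar distributed.
- In the *one-bit system*, $d$ is even and $G_t=I_{d/2}\otimes\operatorname{diag}(1,\pm1)$, with one uniform sign per step. The matrix $O$ sends the $i$-th two-dimensional block to the next block, cyclically, by an independent Haar matrix $O_i\in\mathrm O(2)$.

**Lemma 1.** *Both systems satisfy A1 and A2 with $W=\sqrt3$. The costs (4) are $\gamma^2$-strongly convex and satisfy A4 with $\varsigma=4$. The zero gain and the gain $K_O$ given by $u=\lambda Oz$ are $(1,\gamma)$-stable. For every policy with square-integrable actions,*
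$$C_T(\pi;\mathcal D^0)=C_T(K_O;\mathcal D^0)+\sum_{t=0}^T\mathbb E\|u_t-\lambda Oz_t\|^2,\qquad 0<C_T(K_O;\mathcal D^0)\le2\gamma T.\tag{5}$$

Thus $K_O$ is optimal among all policies. We write $\operatorname{gap}_O(\pi)$ for the gap under $\mathcal D^0$ with the costs (4) and $\kappa=1$.

The next lemma reduces convex classes to linear algebra. Let $\omega_t$ consist of $G_1,\dots,G_{t-1}$ and $(w_s^y,w_s^z)_{s<t}$.

**Lemma 2.** *If a class is convex under $\mathcal D^0$, then $\theta\mapsto\mathbb E[u_t^\theta\mid\omega_t]$ is affine for every $1\le t\le T$.*

To describe the directions that such a class must cover, take independent copies $G^{(i)}$ of $G_t$ and define
$$P_m(O)=OG^{(m-1)}O\cdots G^{(1)}O,$$
$$R_m(O,O')=\tfrac1d\,\mathbb E_G\operatorname{tr}\big(P_m(O)^\top P_m(O')\big),\qquad \chi_m=\mathbb E\,R_m(O,O')^2,$$
where $O'$ is an independent copy of $O$.

**Lemma 3.** *In the permutation system,*
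$$\chi_m\le\min\Big\{(m/d^2)^m,\ 2\,(1+4m/d^2)^{-d(d-1)/4}\Big\}.$$
*In the one-bit system, $\chi_m\le2^{-m-1}$ whenever $d\ge2m$.*

**Lower Bound for Convex Classes.** Define
$$S_m=\sum_{l=0}^{m-1}\lambda^{4l},\qquad g_m=\frac{\lambda^{4m-2}(1+\lambda^2)}{S_m}.$$
Since $S_m\le\min\{m,1/\gamma\}$, we have
$$g_m\ge2\lambda^{4m}\max\{1/m,\gamma\}.\tag{6}$$
Also, $g_m\to2/m$ as $\gamma\to0$.

> **Theorem 1.** *Consider either hard system and let $1\le m\le T/2$.*
>
> *(a) Every class with $n$ parameters that is convex under $\mathcal D^0$ and does not depend on $O$ satisfies*
> $$\mathbb E_O\inf_{\theta\in\Theta}\operatorname{gap}_O(\pi_\theta)\ \ge\ \Big(1-\frac{2m}T\Big)\Big(1-\sqrt{(n+1)\chi_m}\Big)g_m.$$
>
> *(b) There is an affine class with at most $d^{2m-2}$ parameters such that $\inf_\theta\operatorname{gap}_O(\pi_\theta)\le g_m$ for every $O$.*

In the permutation system, take $n=\lfloor d^a\rfloor$ with $2m-2\le a<2m$. Then $(n+1)\chi_m\to0$ as $d\to\infty$, and therefore
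$$\lim_{d,T\to\infty}\ \inf_{\substack{\text{convex classes}\\ \text{with }n\text{ parameters}}}\ \sup_O\ \inf_\theta\ \operatorname{gap}_O(\pi_\theta)=g_m.$$
The optimal gap is thus a staircase, and each step down costs a factor $d^2$ in size. In the one-bit system with $d\ge2m$ and $T\ge4m$, fewer than $2^{m-1}$ parameters leave a gap of at least $g_m/4$ for some $O$.

**Consequences for PSC Solutions.** The constant response $\mathcal D(\theta)=\mathcal D^0$ satisfies A3 with arbitrarily small sensitivities. The permutation system also satisfies $\|A\|+\|\Delta_t\|<1$. With the zero baseline, it therefore lies in the almost surely strongly stable regime of [5] and meets their uniqueness condition.

**Proposition 1 (Disturbance-Action Policies).** *Consider the permutation system with $d\ge5$ and $T\ge4$, and fix any baseline $K_0$. There is an $O$ such that every policy (1), with any memory and even with time-varying matrices $M_t^{(i)}$, satisfies*
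$$\frac{C_T(\pi;\mathcal D^0)}{C_T(K_O;\mathcal D^0)}\ge1+\Big(1-\frac4T\Big)\Big(1-\frac5d\Big)\frac{g_2}{2\gamma}.$$

One might try to avoid these bounds by tuning the class to the cost. The next result makes the performative shift the only unknown.

**Proposition 2 (Known Cost, Unknown Shift).** *Let $T\ge4m+2$ and $\eta>0$. Either hard system has an extension with $4d+1$ states, one quadratic cost that is $2\eta$-strongly convex and $(2+2\eta)$-smooth, and laws $\mathcal D^{O,q}$ for $0\le q\le1/(2T)$, with the following properties.*

1. *A1 and A2 hold, and the gains $0$ and $K_O$ are $(1,\gamma/2)$-stable under $\mathcal D^{O,q}$.*
2. *The matrices $A,B$, the disturbance law, the cost and the nominal law $\mathcal D^{O,0}$ do not depend on $O$. At each step, $\mathcal D^{O,q}$ is within total variation distance $q$ of the nominal law.*
3. *Suppose a class is convex under the nominal law and $(n+1)\chi_m\le1/4$. Then there is an $O$ such that, for every response $\mathcal D(\theta)=\mathcal D^{O,q(\theta)}$ and every $\theta$, the gap against $(1,\gamma/2)$-stable gains satisfies*
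$$\operatorname{gap}(\theta)\ge\tfrac18\,q(\theta)\lambda^2\gamma^2g_m-10\eta/\gamma.$$

For comparison, the zero policy has gap at most $q\lambda^2\gamma^2g_1+5\eta/\gamma$ (Appendix I). For small $\eta$, the class therefore cannot improve on doing nothing by more than a factor of about $8g_1/g_m$.

**A Matching Upper Bound.** We now return to general systems.

> **Theorem 2.** *Let A1 and A4 hold, and fix $K_0$, $\kappa$, $\gamma$ and $m\ge1$. There is an affine class, depending only on $(B,K_0,\kappa,m)$, with*
> $$n\le\min\Big\{(4d_xd_u)^m,\ \binom{d_xd_u+2m}{2m}-1\Big\}$$
> *and the following property. Take any response satisfying A2 and A3, with arbitrary sensitivities, such that $K_0$ is $(\kappa,\gamma)$-stable under every $\mathcal D(\theta)$. Then a PSC solution exists, and every PSC solution satisfies*
> $$\operatorname{gap}(\theta^{PS})\le\varsigma\kappa^{10}W^2\lambda^{4m}/\gamma.$$

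Theorem 2 does not assert uniqueness. To compare it with Theorem 1, normalize $\kappa=1$, $W=2$ and $\varsigma=4$. Consider all horizons, all systems with $d_x,d_u\le\bar d$, and all fixed laws satisfying A1 and A2 that admit a $(1,\gamma)$-stable gain. Let $n^*(\bar d,\gamma,\delta)$ be the least $n$ such that each of them has a convex class, with at most $n$ parameters, containing a policy of gap at most $\delta$ for every cost sequence satisfying A4.

**Corollary 1.** *Let $0<\delta<1$, define $H$ by $\lambda^{2H}=\delta$, and put $H_0=2+\log(16/\gamma)/(2\gamma)$. Then*
$$H-H_0\le\liminf_{\bar d\to\infty}\frac{\log(1+n^*)}{\log\bar d}\le\limsup_{\bar d\to\infty}\frac{\log(1+n^*)}{\log\bar d}\le H+H_0.$$
*Moreover, let $\Lambda(a,b)=a\log(1+b/a)+b\log(1+a/b)$. If $\bar d\ge5$ and $H\ge2H_0$, then*
$$\tfrac1{216}\Lambda(\bar d^{\,2},H)-3\le\log(1+n^*)\le\tfrac32\Lambda(\bar d^{\,2},H).$$

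When $\Delta_t=0$, the same proof gives a DAP class with at most $(H+H_0)\bar d^{\,2}$ parameters. Random transition matrices thus move the memory $H$ into the exponent.

**Limits of the RSGD Scheme.** A large class could be represented implicitly, for example through a kernel. The bound then applies to the number of episodes.

> **Theorem 3.** *Consider either hard system with the constant response $\mathcal D^0$, and let $1\le m\le T/2$. Fix an affine class over any Hilbert space and an initial point, both independent of $O$. For arbitrary step sizes, the iterates (2) satisfy*
> $$\mathbb E\operatorname{gap}_O(\pi_{\theta_N})\ge\Big(1-\frac{2m}T\Big)\Big(1-\sqrt{\big(N(T+1)d+2\big)\chi_m}\Big)g_m,$$
> *where the expectation is over $O$ and the training episodes.*

In the permutation system with $T\ge4m$, an expected gap below $g_m/4$ therefore requires $N(T+1)d+2>(d^2/m)^m/4$.

## 5 Numerical Illustration

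The table evaluates Theorem 1 and (5) for the permutation system with $d=100$, $\gamma=0.01$ and $T=1000$. Its entries come from the formulas and involve no simulation. Each row assumes $n+1\le(d^2/m)^m/100$.

| $m$ | $g_m$ | Fewer parameters than | Worst-case cost ratio to $K_O$ exceeds |
|---|---|---|---|
| 2 | 0.951 | $2.5\times10^{5}$ | 43 |
| 5 | 0.358 | $3.2\times10^{14}$ | 16 |
| 10 | 0.161 | $10^{28}$ | 8 |

The optimal gain itself has at most $10^4$ nonzero entries.

## Conclusion

In the model of [5], a policy class that is convex for all admissible costs must, in the worst case, be very large to match state feedback. We determined the required exponent up to an additive term depending only on the stability margin. An extension of that theory which matches state feedback with few parameters must therefore adapt its class to the instance, restrict the costs, or give up convexity. It remains open whether convexity only for costs of bounded condition number permits much smaller classes.

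## A Details of the Hard Systems and Proof of Lemma 1

Choose $\beta$ injective on $\{\pm d^{-1/2}\}^{2d}$ with values in $[5/8,7/8]$. Let $\rho\le1/4$ be the smallest distance between two of its values. Choose $\alpha$ injective on the finite support of $G_t$, with values in $\{\lambda\gamma\rho\,3^{-i}:i\ge1\}$.

**Lemma A.1.** *For $t\ge1$, we have $1/2\le|r_t|\le1$, and $|r_t|$ determines $\omega_t$.*

*Proof.* The claim holds at $t=1$ because $|r_1|=\beta(w_0^y,w_0^z)$. Suppose it holds at $t$. Then $\alpha(G_t)|r_t|\le\rho/3\le1/12$, so
$$|r_{t+1}|=\beta(w_t^y,w_t^z)\pm\alpha(G_t)|r_t|\in[1/2,1].$$
The value of $\beta$ nearest to $|r_{t+1}|$ identifies $(w_t^y,w_t^z)$. The distance to that value is $\alpha(G_t)|r_t|\in[\alpha(G_t)/2,\alpha(G_t)]$. These intervals are disjoint for different values of $G_t$. The distance therefore identifies $G_t$, then $|r_t|$, and then $\omega_t$. ∎

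*Proof of Lemma 1.* The disturbance has zero mean and squared norm at most $3$. The independent sign $\sigma_t$ makes its covariance diagonal and positive definite. The perturbation $\Delta_t=A_t-\mathbb EA_t$ is a bounded function of $G_t$, so A2 holds. In the permutation system, $\mathbb EG_t=0$, which gives $\|A\|<\gamma$ and $\|\Delta_t\|\le\lambda$.

Under $K_O$, the closed-loop matrix sends $(y,z,r)$ to $(\lambda Oz,\lambda G_ty,\alpha(G_t)r)$, so its norm is at most $\lambda$. The same bound holds for the zero gain.

For $t<T$, the part of (4) involving $(u,Oz)$ has coefficient matrix
$$\begin{pmatrix}(1+\lambda^2)/2&-\lambda\\-\lambda&(1+\lambda^2)/2\end{pmatrix},$$
with eigenvalues $(1\pm\lambda)^2/2$. The coefficients of $\|y\|^2$ and $r^2$ are $(1-\lambda^2)^2/2$ and $\gamma^2/2$. All these numbers lie in $[\gamma^2/2,2]$. The terminal quadratic form dominates this one, its $2\times2$ matrix has trace at most $2$, and its coefficient of $\|y\|^2$ is $p\le1/2$. Hence all Hessians lie between $\gamma^2I$ and $4I$.

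For any policy with square-integrable actions,
$$\mathbb E\big(\|y_{t+1}\|^2+\|z_{t+1}\|^2\big)=\mathbb E\big(\|u_t\|^2+\lambda^2\|y_t\|^2\big)+2.$$
The terms of (4) containing $p$ therefore telescope, and
$$C_T(\pi;\mathcal D^0)=\sum_{t=0}^T\mathbb E\|u_t-\lambda Oz_t\|^2+2pT+\frac{\gamma^2}2\sum_{t=1}^T\mathbb Er_t^2.$$
The last two terms do not depend on the policy. Their sum is positive and at most $(1-\lambda^2+\gamma^2/2)T\le2\gamma T$. ∎

## B An Auxiliary Lemma for Disturbance Responses

Put $e_t=u_t-\lambda Oz_t$ and $\mathbf G=(G_1,\dots,G_{T-1})$. Let $\mathcal L$ be the finite-dimensional space of $d\times d$ matrix-valued functions of $\mathbf G$, with inner product
$$\langle X,Y\rangle_{\mathcal L}=\tfrac1d\,\mathbb E\operatorname{tr}(X^\top Y).$$
Left multiplication by an orthogonal matrix depending on $\mathbf G$ is an isometry of $\mathcal L$.

A *source* $\mathsf w$ at time $s$ is one of the vectors $w_s^y,w_s^z$. For a square-integrable random vector $h\in\mathbb R^d$, define its response to $\mathsf w$ by
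$$[h]_{\mathsf w}=d\,\mathbb E[h\mathsf w^\top\mid\mathbf G]\in\mathcal L.$$
The sources are independent of each other and of $\mathbf G$, with mean zero and covariance $I/d$. Hence the maps $X\mapsto X\mathsf w$ are isometries into $L^2$ with mutually orthogonal ranges. The projection of $h$ onto the range for $\mathsf w$ is $[h]_{\mathsf w}\mathsf w$. Bessel's inequality gives
$$\mathbb E\|h\|^2\ge\sum_{\mathsf w}\big\|[h]_{\mathsf w}\big\|_{\mathcal L}^2.\tag{7}$$
To each source we attach times $t_j$ and a matrix $Z$:
$$\mathsf w=w_s^z:\quad t_j=s+2j-1,\quad Z=I;\qquad\qquad \mathsf w=w_s^y:\quad t_j=s+2j,\quad Z=\lambda G_{s+1}.$$
For a given source, $P_j(O)$ is formed with $G^{(i)}=G_{t_i+1}$.

**Lemma B.1.** *Let $2m\le T'\le T$. Let $\mathcal F$ be a set of policies with square-integrable actions that does not depend on $O$. Suppose that, for each source at a time $s\le T'-2m$, the responses $[u_{t_m}]_{\mathsf w}$ of the policies in $\mathcal F$ lie in a subspace $V_{\mathsf w}$ of dimension at most $k$. Then*
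$$\mathbb E_O\inf_{\pi\in\mathcal F}\sum_{t=0}^{T'}\mathbb E\|e_t\|^2\ge(T'-2m+1)\big(1-\sqrt{k\chi_m}\big)g_m.$$

*Proof.* Fix such a source, and write $U_j=[u_{t_j}]_{\mathsf w}$ and $E_j=[e_{t_j}]_{\mathsf w}$. By causality, $(G_sy_s,u_s,\mathbf G)$ is independent of $\mathsf w$. Thus (3) gives
$$[z_{t_1}]_{\mathsf w}=Z,\qquad[z_{t_{j+1}}]_{\mathsf w}=\lambda G_{t_j+1}U_j.$$
Consequently,
$$U_1=E_1+\lambda OZ,\qquad U_{j+1}=E_{j+1}+\lambda^2OG_{t_j+1}U_j.\tag{8}$$
Unrolling this recursion yields
$$U_m-\lambda^{2m-1}P_m(O)Z=\sum_{j=1}^m\lambda^{2(m-j)}Q_jE_j,$$
where each $Q_j$ is an orthogonal matrix depending on $O$ and $\mathbf G$. Let $f_O=P_m(O)Z/\|Z\|_{\mathcal L}$. Since $U_m\in V_{\mathsf w}$, the triangle and Cauchy–Schwarz inequalities give
$$\sum_{j=1}^m\|E_j\|_{\mathcal L}^2\ge\frac{\lambda^{4m-2}\|Z\|_{\mathcal L}^2}{S_m}\operatorname{dist}(f_O,V_{\mathsf w})^2.\tag{9}$$
The right side is the same for all policies in $\mathcal F$.

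Because $Z$ is a fixed multiple of an orthogonal matrix, $f_O$ is a unit vector and $\langle f_O,f_{O'}\rangle_{\mathcal L}=R_m(O,O')$. Let $\Pi$ be the projection onto $V_{\mathsf w}$, and let $\Sigma=\mathbb E_O[f_O\otimes f_O]$, viewed as an operator on $\mathcal L$. Then $\operatorname{tr}(\Sigma^2)=\chi_m$, so
$$\mathbb E_O\|\Pi f_O\|_{\mathcal L}^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{k\chi_m}.$$
Hence $\mathbb E_O\operatorname{dist}(f_O,V_{\mathsf w})^2\ge1-\sqrt{k\chi_m}$.

Now sum (9) over the sources and apply (7). The two sources at each time have $\|Z\|_{\mathcal L}^2$ equal to $1$ and $\lambda^2$. Together they contribute at least $(1-\sqrt{k\chi_m})g_m$ in expectation. ∎

## C Proof of Lemma 2

Actions and states are square-integrable, since the expected cost is finite for $c_t=\|(x,u)\|^2$. Fix $t\ge1$. The variable $r_t$ does not depend on the policy, and it takes finitely many distinct nonzero values $r^{(1)},\dots,r^{(J)}$.

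Choose arbitrary vectors $h_1,\dots,h_J\in\mathbb R^d$, and set $r^{(0)}=0$ and $h_0=0$. For $\ell>0$, define
$$F_\ell(r,u)=\log\sum_{j=0}^J\exp\Big(\langle h_j,u\rangle+\ell\big(2r^{(j)}r-(r^{(j)})^2\big)\Big).$$
This is a log-sum-exp of affine functions, so it is convex and has bounded Hessian. It can also be written as
$$F_\ell(r,u)=\ell r^2+\log\sum_{j=0}^J\exp\Big(\langle h_j,u\rangle-\ell(r-r^{(j)})^2\Big).$$
Thus $F_\ell(r^{(j)},u)-\ell(r^{(j)})^2\to\langle h_j,u\rangle$ as $\ell\to\infty$. The left side is bounded in absolute value by $\|u\|\max_i\|h_i\|+\log(J+1)$. Moreover,
$$\nabla F_\ell(0,0)=\frac{\sum_{j\ge1}e^{-\ell(r^{(j)})^2}\,(2\ell r^{(j)},h_j)}{1+\sum_{j\ge1}e^{-\ell(r^{(j)})^2}}\longrightarrow0.$$

Use the cost $\ell^{-1}\|(x,u)\|^2$ at every time, and at time $t$ add
$$F_\ell(r,u)-\langle\nabla F_\ell(0,0),(r,u)\rangle.$$
These costs satisfy A4. Hence $C_T(\pi_\theta;\mathcal D^0)-\ell\,\mathbb Er_t^2$ is convex in $\theta$. By dominated convergence, it tends pointwise to $\mathbb E\langle h(r_t),u_t^\theta\rangle$, where $h(r^{(j)})=h_j$.

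This limit is convex. Replacing $h$ by $-h$ shows that it is affine. By Lemma A.1, every function of $\omega_t$ has the form $h(r_t)$. Taking indicators of the values of $\omega_t$ times coordinate vectors proves the lemma. ∎

## D Proof of Lemma 3

**The Permutation System.** For every matrix $X$, we have $\mathbb E[G_t^\top XG_t]=(\operatorname{tr}X/d)I$. Applying this identity $m-1$ times gives
$$R_m(O,O')=\big(\operatorname{tr}(O^\top O')/d\big)^m.$$
Thus $\chi_m=\mathbb E\tau^{2m}$, where $\tau=\operatorname{tr}O/d$ and $O$ is Haar distributed.

For the first bound, we use the standard interpretation of trace moments; see [6]. The matrix $\mathbb E\,O^{\otimes2m}$ projects onto the invariant tensors in $(\mathbb R^d)^{\otimes2m}$, so $\mathbb E(\operatorname{tr}O)^{2m}$ is the dimension of that space. By the first fundamental theorem for the orthogonal group [4], this space is spanned by the tensors associated with the perfect matchings of $2m$ points. Hence
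$$\chi_m\le(2m-1)!!\,d^{-2m}\le(m/d^2)^m,$$
where the last step is the arithmetic–geometric mean inequality.

For the second bound, use $|\tau|\le e^{-(1-|\tau|)}$ and the symmetry of $\tau$. With $a=2m/d$, this gives
$$\chi_m\le2\,\mathbb E\prod_{i=1}^de^{-a(1-O_{ii})}.$$
Given the first $i-1$ columns, the $i$-th column is uniform on the unit sphere of a subspace of dimension $k=d-i+1$. Hence $O_{ii}$ has the conditional law of $cv$, where $c\in[0,1]$ is fixed and $v$ is one coordinate of a uniform unit vector in $\mathbb R^k$. By symmetry,
$$\mathbb Ee^{acv}=\mathbb E\cosh(acv)\le\mathbb Ee^{av}.$$

For $k\ge2$, the variable $Y=(1-v)/2$ has law $\mathrm{Beta}(b,b)$ with $b=(k-1)/2$. If $\Gamma\sim\mathrm{Gamma}(2b)$ is independent of $Y$, then $Y\Gamma\sim\mathrm{Gamma}(b)$. Jensen's inequality in $\Gamma$ yields
$$\mathbb Ee^{-a(1-v)}=\mathbb Ee^{-2aY}\le\mathbb Ee^{-(a/b)Y\Gamma}=(1+a/b)^{-b}\le(1+4m/d^2)^{-(k-1)/2}.$$
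The factor for $k=1$ is at most one. Multiplying these conditional bounds proves the claim.

**The One-Bit System.** The matrix $P_m(O)$ sends block $i$ to block $i+m$ by
$$Q=O_{i+m-1}D_{m-1}\cdots D_1O_i,$$
where the $D_j=\operatorname{diag}(1,\pm1)$ are independent. Since $m\le d/2$, the $m$ Haar factors are also independent. The quantity $R_m$ is the average over $i$ of $\frac12\mathbb E_D\operatorname{tr}(Q^\top Q')$, where $Q'$ is formed from $O'$. By Jensen's inequality, it suffices to bound the second moment of one such term.

Let $\widetilde Q$ be formed from $O$ and an independent copy $\widetilde D$ of the signs. That second moment equals
$$\tfrac14\,\mathbb E_{D,\widetilde D}\big\|\mathbb E_O[Q\otimes\widetilde Q]\big\|_F^2.$$
With $v=\operatorname{vec}(I_2)/\sqrt2$, we have $\mathbb E[O_i\otimes O_i]=vv^\top$ and $v^\top(D_j\otimes\widetilde D_j)v=\mathbf 1_{D_j=\widetilde D_j}$. Therefore
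$$\mathbb E_O[Q\otimes\widetilde Q]=\mathbf 1_{D=\widetilde D}\,vv^\top,$$
and the second moment is $\frac14\,2^{-(m-1)}$. ∎

## E Proof of Theorem 1

**Part (a).** Consider a source at a time $s<t$. The matrices $G_t,G_{t+1},\dots$ are independent of $(u_t^\theta,\omega_t)$, so
$$[u_t^\theta]_{\mathsf w}=d\,\mathbb E\Big[\mathbb E[u_t^\theta\mid\omega_t]\,\mathsf w^\top\ \Big|\ G_1,\dots,G_{t-1}\Big].$$
By Lemma 2, this is affine in $\theta\in\Theta\subseteq\mathbb R^n$. Its values therefore span at most $n+1$ dimensions. Apply Lemma B.1 with $T'=T$ and $k=n+1$, and use (5). If $(n+1)\chi_m>1$, the claim holds because the gap is nonnegative.

**Part (b).** Set $a_0=1/\lambda$ and
$$a_j=\lambda^2a_{j-1}-\frac{\lambda^{2m-1}\lambda^{2(m-j)}}{S_m},\qquad1\le j\le m.$$
Unrolling gives $a_m=0$. Also,
$$\sum_{j=1}^m(a_j-\lambda^2a_{j-1})^2=\lambda^{4m-2}/S_m.$$
Define
$$u_t=\sum_{\mathsf w}\sum_{j=1}^{m-1}\mathbf 1_{t=t_j}\,a_jP_j(O)Z\,\mathsf w.$$
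This policy is causal, because $P_j(O)Z$ involves only matrices $G_i$ with $i<t_j$.

Each error $e_t$ is linear in the sources. By (8), the coefficient of $\mathsf w$ in $e_{t_j}$ is $(a_j-\lambda^2a_{j-1})P_j(O)Z$ for $j\le m$. At all other times the coefficient is zero. Thus (7) holds with equality, and the two sources at each of the $T$ times contribute at most $g_m$. By (5), the gap is at most $g_m$.

The actions are polynomials in the entries of $O$, with degree at most $m-1$ and no constant term. Replacing each monomial by a free parameter gives an affine class that contains this policy for every $O$. Since $d\ge2$, its size is
$$\binom{d^2+m-1}{m-1}-1\le d^{2m-2}.$$
∎

## F Proofs of Theorem 2 and Corollary 1

**The Class.** Put $\widehat A_t=A_t-BK_0$. For a gain $K$, let $L=K_0-K$. Following the truncation used in [1], define the policy $\pi^K$ by
$$u_t=-K_0x_t+\sum_{i=1}^{\min\{2m,t\}}L(\widehat A_{t-1}+BL)\cdots(\widehat A_{t-i+1}+BL)\,w_{t-i}.\tag{10}$$
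The sum is a polynomial in $L$ with degree at most $2m$ and no constant term. Using one parameter per monomial gives the binomial bound on $n$.

For the other bound, expand the products in (10). This produces fewer than $4^m$ words, each with at most $2m$ letters. The first letter is $L$, and each later letter is $BL$ or a matrix $\widehat A_j$.

A maximal run of letters containing $L$ equals $L(BL)^{a-1}$ for some $a\ge1$, apart from a known factor $B$ on the left. This is a $d_u\times d_x$ matrix that depends on neither the noise nor $t$. Distinct runs are separated by at least one letter, so a word has at most $m$ runs. The word is multilinear in its runs, and hence linear in their tensor product. Replacing that tensor by free parameters, separately for each word, gives $n\le4^m(d_xd_u)^m$.

In either construction, $u_t+K_0x_t$ is linear in $\theta$, with coefficients that are polynomials in the past noise. By induction on $t$, the class is affine. There is also a continuous map $K\mapsto\theta(K)$ with $\pi_{\theta(K)}=\pi^K$. Let $\Theta$ be a closed ball containing $\{\theta(K):\|K\|\le\kappa\}$.

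**Existence.** We use the fixed-point argument of [15]. The realized cost is Lipschitz in $(\theta,\Delta_0,\dots,\Delta_{T-1})$ on the relevant bounded set, uniformly over the disturbances. Coupling the perturbations through A3 shows that $C_T(\pi_\theta;\mathcal D(\theta'))$ is jointly continuous in $(\theta,\theta')$. It is also convex in $\theta$. The best-response correspondence on the compact convex set $\Theta$ therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a PSC solution.

**The Gap.** Fix a PSC solution, put $\mathcal D=\mathcal D(\theta^{PS})$, and let $K$ be $(\kappa,\gamma)$-stable under $\mathcal D$. Since $\pi^K$ belongs to the class,
$$C_T(\pi_{\theta^{PS}};\mathcal D)\le C_T(\pi^K;\mathcal D).$$
It remains to compare $\pi^K$ with $K$.

Under $K$, the coefficient of $w_s$ in $x_{s+i}$ is
$$\Phi_i=(A_{s+i-1}-BK)\cdots(A_{s+1}-BK).$$
Under $\pi^K$, the corresponding coefficient satisfies
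$$X_1=I,\qquad X_{i+1}=\widehat A_{s+i}X_i+\mathbf 1_{i\le2m}BL\Phi_i.$$
Hence $X_i=\Phi_i$ for $i\le2m+1$, and the action coefficients agree for $i\le2m$. For $i>2m$, stability of both gains gives $\|X_i\|\le\kappa^4\lambda^{i-1}$, and the action coefficient is $-K_0X_i$.

We may therefore write $(x_t,u_t)=\Xi+Y$ under $\pi^K$ and $(x_t,u_t)=\Xi+Y'$ under $K$. Here $\Xi$ is the common contribution of the last $2m$ disturbances. Given these disturbances and all transition matrices, $\Xi$ is fixed, while $Y$ and $Y'$ have mean zero. Since distinct disturbances are independent and centered,
$$\mathbb E\|Y\|^2\le(1+\kappa^2)\kappa^8W^2\sum_{i>2m}\lambda^{2(i-1)}\le2\kappa^{10}W^2\lambda^{4m}/\gamma.$$
Smoothness, followed by conditional Jensen's inequality, gives
$$\mathbb Ec_t(\Xi+Y)\le\mathbb Ec_t(\Xi)+\tfrac\varsigma2\mathbb E\|Y\|^2\le\mathbb Ec_t(\Xi+Y')+\varsigma\kappa^{10}W^2\lambda^{4m}/\gamma.$$
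The costs agree at $t=0$. Summing over $1\le t\le T$ and taking the infimum over $K$ proves Theorem 2. ∎

*Proof of Corollary 1.* Put $\ell=\log(1/\lambda)\ge\gamma$ and
$$m_+=\Big\lceil\frac{\log(16/(\gamma\delta))}{4\ell}\Big\rceil,\qquad m_-=\Big\lceil\frac{\log(\gamma/(2\delta))}{4\ell}\Big\rceil-1.$$
Then $2m_+\le H+H_0$ and $2m_-\ge H-H_0$. Theorem 2 with a constant response gives
$$n^*\le(2\bar d)^{2m_+},\qquad1+n^*\le\binom{\bar d^{\,2}+2m_+}{2m_+}.\tag{11}$$
When $\Delta_t=0$, the policy (10) is a DAP with memory $2m_+$, which justifies the remark after the corollary.

Suppose $m_-\ge1$. Use the permutation system with $d=\lfloor(\bar d-1)/2\rfloor$, $m=m_-$ and $T=4m$. If $(n+1)\chi_m\le1/4$, then Theorem 1 and (6) give a cost for which every policy in the class has gap at least
$$g_m/4\ge\gamma\lambda^{4m}/2>\delta.$$
Hence
$$1+n^*>1/(4\chi_{m_-}).\tag{12}$$
Together with (11) and Lemma 3, this proves the first assertion. Its lower bound is trivial when $m_-\le0$.

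For the second assertion, note that $\Lambda$ is increasing in each argument and homogeneous of degree one, and that $\log\binom{a+b}b\le\Lambda(a,b)$. The upper bound follows from (11) and $2m_+\le3H/2$.

For the lower bound, we use two elementary estimates:
$$\Lambda(d^2,m)\le\begin{cases}m+m\log(1+d^2/m)\le2m\log(d^2/m),&m\le d^2/4,\\[2pt] d^2+d^2\log(1+m/d^2)\le3d^2\log(1+4m/d^2),&m>d^2/4.\end{cases}$$
Since $d(d-1)/4\ge d^2/8$, Lemma 3 gives $\log(2/\chi_m)\ge\Lambda(d^2,m)/24$ in both cases. Under the stated conditions, $d\ge\bar d/3$ and $m_-\ge H/4\ge1$. Thus (12) yields
$$\log(1+n^*)\ge\Lambda(\bar d^{\,2},H)/216-\log8.$$
∎

## G Proof of Theorem 3

The response is constant, so the noise of the $N$ training episodes can be drawn in advance, independently of $O$. Condition on this noise.

The realized cost $J_k$ depends on $\theta$ only through $(u_0,\dots,u_T)\in\mathbb R^{(T+1)d}$. Its gradient therefore lies in the sum of the ranges of the adjoints $\Psi_0^*,\dots,\Psi_T^*$ from episode $k$. This subspace has dimension at most $(T+1)d$ and does not depend on $O$.

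Projection onto a centered ball only rescales a vector. Hence $\theta_N$ lies in the span of $\theta_0$ and these $N$ subspaces. That span has dimension at most $N(T+1)d+1$, and it defines an affine class that does not depend on $O$. Apply Theorem 1(a) to this class, and then average over the training noise. ∎

## H Proof of Proposition 1

Under (1), the trajectory is linear in the disturbances, with coefficients depending on $\mathbf G$. The disturbance entering $r$ is uncorrelated with every source, because of the sign $\sigma_t$. Hence $[u_{t_2}]_{\mathsf w}$ is the coefficient of $\mathsf w$ in $u_{t_2}$.

For a source at time $s$, we have $t_2\le s+4$. This coefficient is therefore an affine function of the four $d\times d$ blocks of $M_{s+1}^{(1)},\dots,M_{s+4}^{(4)}$ that multiply $\mathsf w$. Lemma B.1 applies to the set of all such policies, with $m=2$ and $k=4d^2+1$. By Lemma 3,
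$$\sqrt{k\chi_2}\le2\sqrt{4d^2+1}/d^2\le5/d.$$
Choose an $O$ that attains at least the resulting average, and divide by $C_T(K_O;\mathcal D^0)\le2\gamma T$ in (5). ∎

## I Proof of Proposition 2

Let $\nu=\sqrt{\lambda\gamma}$, so that $\nu^2+\lambda^2=\lambda$. Extend (3) by two states in $\mathbb R^d$:
$$z'_{t+1}=\nu z_t+w'_t,\qquad b_{t+1}=\zeta_t\,\nu\,(\nu y_t-\lambda Oz'_t)+w''_t.$$
The disturbances $w'_t,w''_t$ are further independent copies of $w_t^y$. The $\zeta_t$ are independent of each other and of everything else. They equal $\pm1$ with probability $q/2$ each, and $0$ otherwise. This defines $\mathcal D^{O,q}$. The cost at every time is
$$c(x,u)=\|b\|^2+\eta\big(\|x\|^2+\|u\|^2\big).$$

**Properties 1 and 2.** The matrix $O$ appears only in the term multiplied by $\zeta_t$, which has mean zero and vanishes with probability $1-q$. This gives property 2. Assumptions A1 and A2 hold with $W^2=5$. For $K\in\{0,K_O\}$,
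$$\|(A_t-BK)x\|^2\le\lambda^2\big(\|y\|^2+\|z\|^2+r^2\big)+\nu^2\|z\|^2+\nu^2\lambda\big(\|y\|^2+\|z'\|^2\big)\le\lambda\|x\|^2.$$
Since $\sqrt\lambda\le1-\gamma/2$, property 1 follows. Under these two gains, we also obtain $\mathbb E\|u_t\|^2\le\mathbb E\|x_t\|^2\le5/\gamma$.

**Property 3.** We may assume that the actions are square-integrable under $\mathcal D^{O,q}$, since otherwise the cost is infinite. For $0\le t\le T-2$,
$$\nu y_{t+1}-\lambda Oz'_{t+1}=\nu e_t+\nu w_t^y-\lambda Ow'_t.$$
It follows that
$$\mathbb E\|b_{t+2}\|^2=1+q\nu^2\lambda+q\nu^4\,\mathbb E\|e_t\|^2.\tag{13}$$
The states $b_0,b_1$ do not depend on the policy. Comparing with $K_O$, for which $e_t=0$, gives
$$\operatorname{gap}(\pi;\mathcal D^{O,q})\ge\frac{q\nu^4}T\sum_{t=0}^{T-2}\mathbb E\|e_t\|^2-\frac{10\eta}\gamma.\tag{14}$$

With probability at least $1-qT\ge1/2$, all the $\zeta_t$ vanish. Conditional on this event, the system has the nominal law. The sum in (14) is therefore at least half its nominal value.

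Under the nominal law, the extra disturbances act as a private random seed for the system (3), and the proof of Lemma 2 applies unchanged. As in Appendix E, we may use Lemma B.1 with $k=n+1$, now with $T'=T-2$. Since $T-2m-1\ge T/2$ and $(n+1)\chi_m\le1/4$, there is an $O$ such that
$$\frac1T\sum_{t=0}^{T-2}\mathbb E_{\mathrm{nominal}}\|e_t\|^2\ge\frac{g_m}4\qquad\text{for every }\theta.$$
This $O$ does not depend on $q$. Substituting into (14), with $q=q(\theta)$ and $\nu^4=\lambda^2\gamma^2$, proves property 3.

Finally, the zero policy has $\mathbb E\|e_t\|^2=\lambda^2\mathbb E\|z_t\|^2\le g_1$. By (13), its gap is at most $q\lambda^2\gamma^2g_1+5\eta/\gamma$, as stated after the proposition. ∎
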